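# A Sharp Step-Size Threshold for Stochastic Variational Inference on Well-Separated Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic variational inference (SVI) is known to approach stationarity, up to a noise term, under a constant step-size. We determine how far this can be strengthened to a guarantee on the variational lower bound. Our setting is a Bayesian Gaussian mixture with well-separated clusters, a wide prior, and mini-batches sampled with replacement. When the number of data points $N$ is large, every non-decreasing step-size sequence in $(0,1]$ almost surely ends up doing essentially no better than a single Gaussian, even from the global optimum. For a fixed number of passes from that optimum, there is an exact threshold as $N\to\infty$. A constant step-size keeps all clusters if it is below *the probability that a mini-batch meets the rarest cluster*, and fails if it is above. If the rarest cluster is also remote from the others and lies at distinct distances from them, then above the threshold a random iterate is essentially no better than a single Gaussian. We also find the critical constant for a logarithmically decreasing schedule to be safe forever. In contrast, a Euclidean proximal-gradient method keeps all clusters for exponentially many iterations.

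## 1 Introduction

SVI [1] is usually run with decreasing step-sizes, which are hard to tune. Khan et al. [2] placed SVI in a proximal-gradient framework with general divergences (PG-SVI). Building on [3], they analyzed constant step-sizes. After $K$ iterations with mini-batches of size $M$, the expected squared length of a rescaled step at a random iteration is $O(1/K)+O(1/M)$. They concluded that the step-sizes need not decrease, and that smoothness and geometry can be used to set them.

It is natural to hope for more, namely that the iterates stay near a good solution once they have found it. Later work has shown a noise floor for stochastic proximal-gradient methods [4] and improved the stationarity guarantees for mirror descent [5]. Convergence to the optimum has been proved for natural-gradient inference under conjugacy, log-concavity or related conditions [6, 7, 8]. These results do not say which solution SVI retains in a mixture model.

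In experiments, SVI is prone to poor local optima [9, 10] and can find too few clusters [11]. The closest theory we know concerns ordinary stochastic gradient descent. Ziyin et al. [12] construct objectives on which a constant step-size leads to a local maximum. Azizian et al. [13] describe the long-run distribution for small step-sizes through a large-deviation energy, whose minimizer need not minimize the objective. They assume non-degenerate noise and finite transition costs between all critical components. These assumptions exclude the absorbing states that arise below.

In this paper, we prove matching upper and lower bounds on the safe step-sizes for well-separated Gaussian mixtures with a wide prior. The bounds are explicit and do not require the step-size to be small. Let $p$ be the weight of the rarest cluster. With a constant step-size $\rho$, a near-optimal fit lasts for $N^{\theta+o(1)}$ iterations, where
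$$\theta=\frac{M\log(1-p)}{\log(1-\rho)}.$$
It therefore survives a fixed number of passes when $\rho<1-(1-p)^M$, and does not when $\rho>1-(1-p)^M$. To our knowledge, no such threshold was known for SVI.

The cause is that SVI forgets old data geometrically. If a cluster is missed for long enough, its component returns almost to the prior and never receives appreciable weight again. The damage can then spread. The abandoned cluster attracts another component, which can be lost in the same way. Under a geometric condition, we show that the whole mixture collapses on the same time scale as the first loss.

The time scale is that of the Erdős–Rényi law for long runs [14], and our upper bound on the failure probability uses a Cramér–Lundberg martingale [15]. Logarithmic schedules with a critical constant are familiar from simulated annealing [16], although here it is the slower schedules that fail. We work in a small-variance regime, as in [17].

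**Background on the model and notation:** We use the textbook mixture model of [18], with $J\ge2$ components and fixed mixing weights $\pi_j>0$. The means have prior $\mu_j\sim\mathcal N(0,s^2I_d)$, and the observations follow $\sum_j\pi_j\mathcal N(\mu_j,\tau I_d)$. The mean-field approximation has factors $q(\mu_j)=\mathcal N(m_j,v_jI_d)$, whose parameters we denote by $\lambda$. Define the *cost* of component $j$ at $x$ by
$$C_j(x):=\mathbb E_q\|x-\mu_j\|^2=\|x-m_j\|^2+dv_j .$$
The optimal responsibilities are $\varphi_j(y)\propto\pi_j e^{-C_j(y)/2\tau}$. With these, the lower bound is, up to a constant,
$$\underline{\mathcal L}(\lambda)=\sum_{n=1}^N\log\sum_j\pi_je^{-C_j(y_n)/2\tau}-\sum_j\mathbb D_{KL}\big(q(\mu_j)\,\|\,\mathcal N(0,s^2I_d)\big).\tag{1}$$
We write $\underline{\mathcal L}^*$ for its maximum.

## 2 Step-Size Limits for Stochastic Variational Inference

**Data and prior:** Fix distinct centres $c_1,\dots,c_J\in\mathbb R^d$ and positive weights $p_a$ that sum to one. Let cluster 1 be a rarest one, so that $p:=p_1=\min_ap_a$. We let $N\to\infty$ and assume the following throughout.

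- **A1.** The data are partitioned into $J$ clusters whose proportions tend to $p_a$. Cluster $a$ lies within distance $r_N\to0$ of $c_a$. All data and centres have norm at most a constant $B$.
- **A2.** The variance $\tau=\tau_N$ satisfies $\tau\log N\to0$ and $\log(1/\tau)=o(\log N)$.
- **A3.** The prior variance is fixed and satisfies $ds^2\ge8B^2$.

For example, take $\tau=(\log N)^{-2}$ and draw the data from $\sum_ap_a\mathcal N(c_a,\tau I_d)$. Then A1 holds with probability tending to one, and clustering is statistically easy.

One of our results also needs the rarest cluster to be remote.

- **A4.** For all $a,b\ne1$ we have $\|c_a-c_b\|<\|c_a-c_1\|$. The distances $\|c_a-c_1\|$ are distinct.

This always holds when $J=2$. For any $J$, it holds for the centres $2J,0,1,\dots,J-2$ on a line.

**The algorithm:** Let $\kappa=\tau/s^2$. We describe each component by a count $n_j$ and a vector $u_j$, so that
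$$m_j=\frac{u_j}{n_j+\kappa},\qquad v_j=\frac{\tau}{n_j+\kappa}.$$
At iteration $k$, SVI draws a mini-batch $\mathcal B_k$ of $M$ points uniformly with replacement and sets
$$(n_j,u_j)\leftarrow(1-\rho_k)(n_j,u_j)+\rho_k\frac NM\sum_{y\in\mathcal B_k}\varphi_j(y)\,(1,y).\tag{2}$$
The step-sizes $\rho_k\in(0,1]$ are deterministic and may depend on $N$. The update preserves the compact convex set
$$\mathcal S=\Big\{\lambda:\ n_j\ge0,\ \ \sum_jn_j=N,\ \ u_j\in n_j\operatorname{conv}(y_1,\dots,y_N)\Big\}.$$
Our bounds involve two rates,
$$\gamma_k:=-\log(1-\rho_k),\qquad H:=-M\log(1-p).$$
The first measures how fast old data are forgotten. The second measures how unlikely a mini-batch is to miss cluster 1.

**Quality of the fit:** We use the normalized gap $G(\lambda):=\frac{2\tau}{N}(\underline{\mathcal L}^*-\underline{\mathcal L}(\lambda))$. Uniformly on $\mathcal S$,
$$G(\lambda)=\sum_ap_a\min_jC_j(c_a)+o(1).\tag{3}$$
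Let $\Delta$ be the smallest distance between two centres, and define
$$\eta_0:=p\Delta^2/50,\qquad V:=\min_m\sum_ap_a\|c_a-m\|^2 .$$
For large $N$, a fit with $G\le\eta_0$ has a separate component near each centre. The best fit by a single Gaussian has $G=V+o(1)$.

**Safe step-sizes:** Our first theorem bounds the probability of leaving the optimum. All proofs are in the appendix.

**Theorem 1. (Survival of all clusters)** *Assume A1–A3, and fix $M$, $\epsilon\in(0,1)$, $\eta>0$ and $\bar\gamma<\infty$. Let $\lambda_0$ maximize $\underline{\mathcal L}$. Suppose that $\gamma_k\le\Gamma_k\le\bar\gamma$ for a non-increasing sequence $\Gamma_k$. Then, for all large $N$ and every $K\le\infty$,*
$$\Pr\big(G(\lambda_k)>\eta\text{ for some }k\le K\big)\le J\sum_{k<K}N^{-(1-\epsilon)H/\Gamma_k}.\tag{4}$$

**Unsafe step-sizes:** Our second theorem bounds the number of good iterates in an infinite run. Let $Z(x)$ be the number of indices $k\ge0$ with $G(\lambda_k)\le x$.

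**Theorem 2. (Loss of clusters)** *Assume A1–A3, and fix $\epsilon,\eta>0$ and $\bar\gamma<\infty$. There is an $N_0$ such that the following holds for all $N\ge N_0$, all $M\ge1$ and all $\lambda_0\in\mathcal S$. Suppose that $\gamma_k\ge\gamma$ for all $k$, where $0<\gamma\le\bar\gamma$.*

*(a) We have $\mathbb E\,Z(V-\eta)\le N^{(1+\epsilon)M\log(1/p)/\gamma}$.*

*(b) If $\gamma_k\le\bar\gamma$ for all $k$, then $\mathbb E\,Z(\eta_0)\le N^{(1+\epsilon)H/\gamma}$.*

*(c) If $\gamma_k\le\bar\gamma$ for all $k$ and A4 holds, then $\mathbb E\,Z(V-\eta)\le N^{(1+\epsilon)H/\gamma}$.*

The exponents in (b) and (c) match the one in Theorem 1. Under A4, the rarest cluster therefore sets the time scale for the loss of all clusters, however common the others are. Since $N_0$ does not depend on $M$ or $\gamma$, a single dataset defeats every non-decreasing schedule.

**Corollary 1. (Collapse under non-decreasing step-sizes)** *Assume A1–A3, fix $\eta>0$ and let $N$ be large. For every $M$, every $\lambda_0\in\mathcal S$ and every non-decreasing sequence $\rho_k\in(0,1]$, almost surely $G(\lambda_k)>V-\eta$ for all but finitely many $k$.*

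For a finite run, we follow [2] and return a uniformly random iterate.

**Corollary 2. (Threshold for a constant step-size)** *Assume A1–A3. Fix $M$, $\rho\in(0,1)$ and a number of passes $P\ge1$. Start at a maximizer, take $K=\lceil PN/M\rceil$, and draw $R$ uniformly from $\{1,\dots,K\}$. Define*
$$\rho_*:=1-(1-p)^M .$$
*If $\rho<\rho_*$, then $\max_{k\le K}G(\lambda_k)\to0$ in probability. If $\rho>\rho_*$, then $\Pr(G(\lambda_R)>\eta_0)\to1$. If $\rho>\rho_*$ and A4 holds, then $\Pr(G(\lambda_R)>V-\eta)\to1$ for every $\eta>0$.*

For instance, $M=5$ and $p=0.01$ give $\rho_*\approx0.049$. Within our assumptions, neither the separation nor the prior affects this value.

Some decay is thus necessary in an infinite run. The next result shows that logarithmic decay is enough, and identifies its critical constant.

**Corollary 3. (Threshold for a decreasing step-size)** *Assume A1–A3, fix $M$ and $\nu>0$, start at a maximizer, and use*
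$$\rho_k=1-(1-p)^{\nu M\log N/\log(N+k)}.$$
*If $\nu<1$, then $\sup_{k\ge0}G(\lambda_k)\to0$ in probability. If $\nu>1$, the expected fraction of the first $K$ iterates with $G\le\eta_0$ tends to zero, uniformly over $K\ge N$. Under A4, the latter statement also holds with $V-\eta$ in place of $\eta_0$, for every $\eta>0$.*

**Relation to PG-SVI:** The method of [2] splits $-\underline{\mathcal L}=f+h$, estimates $\nabla f(\lambda_k)$ by $\hat g_k$, and sets
$$\lambda_{k+1}=\arg\min_\lambda\ \lambda^T\hat g_k+h(\lambda)+\frac1{\beta_k}\mathbb D(\lambda\,\|\,\lambda_k).\tag{5}$$
Update (2) arises from this in two ways.

First, use natural parameters, set $h=0$, and let $\mathbb D$ be half the squared Fisher norm at $\lambda_k$. This gives $\rho_k=\beta_k$. The mini-batch gradient is unbiased. On the compact set $\mathcal S$, its variance is bounded, $\nabla f$ is Lipschitz, and the Fisher matrix is uniformly positive definite. Hence all four assumptions of [2] hold, with constants that depend on $N$. Corollary 1 applies however small a constant step-size their theorem prescribes. There is no contradiction, since their bound concerns only the length of a step.

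Second, use mean parameters, let $h$ be the KL term in (1), and let $\mathbb D$ be the KL divergence. This gives $\rho_k=\beta_k/(1+\beta_k)$, so the threshold is $\beta_*=(1-p)^{-M}-1$. Here $f$ is concave, so with exact gradients no step of any size decreases the lower bound. The threshold is caused by sampling.

**The role of the divergence:** A different geometry can avoid the failure. Use the parameters $(m_j,\sigma_j)$, where $v_j=\sigma_j^2$, and let $h$ be the KL term in (1). Take the Euclidean divergence
$$\mathbb D(\lambda\|\lambda')=\tfrac12\sum_j\big(\|m_j-m_j'\|^2+d(\sigma_j-\sigma'_j)^2\big).$$

**Proposition 1. (Survival under the Euclidean divergence)** *Assume A1–A3, and fix $M$ and $\rho\in(0,1]$. Run this version of (5) from a maximizer with $\beta_k=\rho\tau/N$. Then $\max_{k\le e^{HN/2}}G(\lambda_k)\to0$ in probability.*

The factor $\tau/N$ only compensates for the scale of the gradient. On average, each iteration moves $m_j$ a fraction of about $\rho p_j$ of the way to its cluster mean.

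**Scope of the results:** The thresholds are asymptotic, and we do not estimate $N_0$. Collapse is measured by the lower bound, so several nearly identical components may remain. Without A4, we place the exponent of total collapse only between $H/\gamma$ and $M\log(1/p)/\gamma$. We make no claim about overlapping clusters, sampling without replacement, or the Gaussian process experiments of [2].

## A Deterministic Estimates

Throughout, $N$ is large. Every $o(1)$ is uniform over states, mini-batches, step-sizes and numbers of iterations. In Appendices A and C, it is also uniform over $M$.

**Proof of (3):** Suppose that $\|m_j\|\le B$ and $N^{-2}\le v_j\le s^2$ for all $j$, which holds on $\mathcal S$. The KL terms in (1) are then $O(\log N)$. Each log-sum is $-\min_jC_j(y_n)/2\tau+O(1)$, and each $C_j$ is $4B$-Lipschitz on the ball of radius $B$. Thus
$$-\tfrac{2\tau}N\underline{\mathcal L}(\lambda)=\sum_ap_a\min_jC_j(c_a)+o(1).$$
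For given responsibilities, the unique optimal global factors have $(n_j,u_j)=\sum_n\varphi_j(y_n)(1,y_n)$. So $\underline{\mathcal L}^*$ is attained, and every maximizer lies in $\mathcal S$ and satisfies this equation. The sum over $a$ is non-negative, and it is $o(1)$ at the state given by the true partition. This proves (3) for all parameters in the stated range. ∎

**Terminology:** Component $i$ *beats* $j$ by $\delta$ at $x$ if $C_j(x)\ge C_i(x)+\delta$. All margins $\delta$ are positive constants. If $j$ is beaten by $\delta$ at $y$, then A2 gives
$$N\varphi_j(y)\le\xi:=\frac{Ne^{-\delta/2\tau}}{\min_i\pi_i}=o(\kappa).\tag{6}$$

A component is *sharp* if $n_j\ge\sqrt\tau$. In that case $v_j=o(1)$ and $m_j=u_j/n_j+o(1)$. The same estimates hold whenever $n_j=\Omega(\sqrt\tau)$. The *heaviest* component is one with the largest count. Its count is at least $N/J$, so it is sharp.

A component is *dead* if $n_j\le\kappa/3$, and *alive* otherwise. A dead component has cost at least $3ds^2/4\ge6B^2$ everywhere. The heaviest component has cost at most $4B^2+o(1)$ at all data points and centres. So (2) and (6) give a new count of at most $(1-\rho_k)\kappa/3+\rho_k\xi\le\kappa/3$. Hence **a dead component stays dead**.

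A *block* is a run of consecutive iterations, and its *duration* is $t=\sum\gamma_k$. By (2), at the end of a block
$$(n_j,u_j)=e^{-t}(n_j^{\rm old},u_j^{\rm old})+(n_j',u_j'),\qquad\sum_jn_j'=N(1-e^{-t}).\tag{7}$$
Here $u_j'$ is $n'_j$ times a convex combination of the points sampled in the block. We say that $j$ is *starved* in the block if, at every iteration, it is beaten by a fixed margin at every sampled point.

**Lemma 1.** *If $j$ is starved in a block of duration $t$, then at the end of the block:*

*(i) $n_j\le e^{-t}n_j^{\rm old}+\xi$;*

*(ii) $C_j(x)\ge C_j^{\rm old}(x)-o(1)$ for all $\|x\|\le B$;*

*(iii) if $e^{-t}n_j^{\rm old}\ge\sqrt\tau$, then $m_j=m_j^{\rm old}+o(1)$.*

*Proof.* By (6) we have $n_j'\le\xi$, which gives (i). Removing $(n_j',u_j')$ from (7) changes $m_j$ by at most $2B\xi/\kappa$ and $v_j$ by at most $s^2\xi/\kappa$. Both changes are $o(1)$.

Write $u_j^{\rm old}=n_j^{\rm old}\bar y$ with $\|\bar y\|\le B$. After the removal, the mean is $(1-w)\bar y$ and the variance is $s^2w$, where $w=\kappa/(\kappa+e^{-t}n_j^{\rm old})$ is non-decreasing in $t$. By A3,
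$$\frac{\partial}{\partial w}\Big(\|x-(1-w)\bar y\|^2+ds^2w\Big)\ge ds^2-4B^2>0,$$
which gives (ii). In case (iii), $w=o(1)$ at both ends of the block. ∎

To *feed cluster $a$* means to run a block whose mini-batches lie entirely in cluster $a$. Let $t_\dagger:=\log(12/\kappa)$, which is $o(\log N)$ by A2.

**Lemma 2.** *After cluster $a$ is fed for duration $t$, the mean of the heaviest component is within $2BJe^{-t}+o(1)$ of $c_a$. Suppose also that, at the start, a sharp component $i$ beats $j$ by $\delta$ at $c_a$. Then $j$ is starved throughout. It is dead once $t\ge t_\dagger+\log N$. If $n_j^{\rm old}\le2$, it is dead once $t\ge t_\dagger$.*

*Proof.* By (7), the old part is at most a fraction $Je^{-t}$ of the heaviest count. The rest comes from cluster $a$. This proves the first claim.

Choose a constant $t_0$ with $(2BJe^{-t_0})^2\le\delta/4$. While the elapsed duration is at most $t_0$, we have $n_i\ge e^{-t_0}\sqrt\tau$. So $v_i=o(1)$, and $m_i$ is within $o(1)$ of the segment from $m_i^{\rm old}$ to $c_a$. After duration $t_0$, the heaviest component has cost at most $\delta/4+o(1)$ at $c_a$. At all times, therefore,
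$$\min_lC_l(c_a)\le C_i^{\rm old}(c_a)+\delta/4+o(1).$$
If $j$ has been starved with margin $\delta/2$ so far, Lemma 1(ii) gives $C_j(c_a)\ge C_i^{\rm old}(c_a)+\delta-o(1)$. It is then beaten by $\delta/2$ on the next mini-batch as well. By induction, $j$ is starved throughout. In both of the final cases, Lemma 1(i) gives $n_j\le\kappa/6+\xi\le\kappa/3$. ∎

**Lemma 3.** *If $i$ is sharp and $\|m_j-m_i\|^2\ge2\delta$, then $i$ beats $j$ by $\delta$ at some centre.*

*Proof.* The function $C_j-C_i$ is affine, with gradient of norm at most $4B$. Its value at $m_i$ is at least $2\delta-o(1)$. Since $m_i$ is within $o(1)$ of the convex hull of the centres, its value at some centre is at least $2\delta-o(1)$. ∎

Call a state *matched* if $\|m_j-c_j\|\le\Delta/5$ and $dv_j\le\Delta^2/25$ for all $j$. In such a state, component $a$ beats every other component at $c_a$ and on cluster $a$. The margin is at least $(16-1-1)\Delta^2/25-o(1)\ge\Delta^2/2$. In particular, $\varphi_a=1-o(1)$ on cluster $a$.

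**Lemma 4.** *Suppose that initially $\|m_j-c_j\|\le\zeta\le\Delta/6$ for all $j$. For as long as all components have been sharp, the state is matched and $\|m_j-c_j\|\le\zeta+o(1)$ for all $j$.*

*Proof.* We use induction. If all earlier states were matched, then points outside cluster $j$ contribute at most $\xi$ to $n_j'$ in (7). Their weight in $u_j/n_j$ is at most $\xi/\sqrt\tau=o(1)$. The remaining weight is on the initial value of $u_j/n_j$ and on cluster $j$. Both lie within $\zeta+o(1)$ of $c_j$. Sharpness now gives the claims. ∎

## B Proof of Theorem 1

Since $G(\lambda_0)=0$, (3) lets us relabel the components so that $C_j(c_j)=o(1)$ for all $j$. This state is matched. The equation for a maximizer then gives $n_j=(p_j+o(1))N$.

Let $T$ be the first index at which some component is not sharp. By Lemma 4 and (3), every state before $T$ is matched and has $G=o(1)$. It suffices to bound $\Pr(T\le K,\ T<\infty)$.

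Fix $j$, and let $X_k$ indicate that $\mathcal B_k$ meets cluster $j$. These variables are i.i.d., with $\Pr(X_k=0)\le e^{-H+o(1)}$. Define
$$w_0=p/2,\qquad w_{k+1}=(1-\rho_k)w_k+\rho_kX_k/(2M).$$
By (2), the count of component $j$ at iteration $k\le T$ is at least $Nw_k$. So if $j$ is not sharp at time $T$, then $w_T\le1/N$.

**A supermartingale:** Set
$$\epsilon'=\epsilon/3,\qquad\omega=N^{-\epsilon'},\qquad Q=1/(2M\omega),\qquad\theta_k=(1-\epsilon')H/\Gamma_k .$$
Let $l\ge k$ and suppose that $w_l\le\omega$. Then $w_{l+1}/w_l\ge1-\rho_l+\rho_lQX_l$. The function
$$F(\rho)=\mathbb E\,(1-\rho+\rho QX_l)^{-\theta_k}$$
is convex on $[0,1)$, and $F(0)=1$. Let $\varrho=1-e^{-\Gamma_k}$, which is at least $\rho_l$. The weighted AM–GM inequality gives $1-\varrho+\varrho Q\ge Q^{\varrho}$, so
$$F(\varrho)\le e^{-H+o(1)}e^{\theta_k\Gamma_k}+Q^{-\varrho\theta_k}=e^{-\epsilon'H}+o(1)<1 .$$
Here we used $Q\to\infty$ and $\varrho\theta_k\ge(1-\epsilon')H(1-e^{-\bar\gamma})/\bar\gamma$. Convexity now gives $F(\rho_l)\le1$. Hence $(w_l^{-\theta_k})_{l>k}$, stopped when $w_l$ first exceeds $\omega$, is a non-negative supermartingale.

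**Summing over excursions:** Suppose that $w$ falls to $1/N$ or below by time $K$. Since $w_0>\omega$, there is then a $k<K$ for which the following event $E_k$ occurs: $w_k>\omega$, and $w$ next falls to $1/N$ or below before it exceeds $\omega$ again.

When $w_k>\omega$, we have $w_{k+1}\ge e^{-\bar\gamma}\omega$. The maximal inequality gives
$$\Pr(E_k)\le(e^{-\bar\gamma}\omega N)^{-\theta_k}\le N^{-(1-2\epsilon')\theta_k}\le N^{-(1-\epsilon)H/\Gamma_k}.$$
Summing over $k<K$ and over $j$ proves (4). ∎

## C Proof of Theorem 2

From every state counted by $Z$, we give a *plan* that kills a living component. A plan is a sequence of blocks, each with a prescribed set of allowed clusters. It works for every choice of points within those clusters. Since death is permanent, only a bounded number of components can be killed, and this will bound $\mathbb EZ$.

A block of prescribed duration $t$ ends as soon as its duration reaches $t$. It has at most $(t+\bar\gamma)/\gamma$ iterations. In parts (b) and (c), its actual duration is at most $t+\bar\gamma$.

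**Plan for (a):** Suppose that $G\le V-\eta$, and let $i$ be the heaviest component. We have $\sum_ap_aC_i(c_a)\ge V$. By (3), some component $j$ therefore beats $i$ by $\eta-o(1)$ at some centre. The cost of $j$ there is below $6B^2$, so $j$ is alive. Since $v_i=o(1)$, we also have $\|m_j-m_i\|\ge\eta/(5B)$.

Let $\delta=\eta^2/(50B^2)$. By Lemma 3, $i$ beats $j$ by $\delta$ at some centre $c_a$. Feed cluster $a$ for duration $t_\dagger+\log N$. By Lemma 2, this kills $j$.

**Plan for (b):** Suppose that $G\le\eta_0$. By (3), each centre has a component of cost at most $\Delta^2/49$, and these components are distinct. Relabel them so that $C_j(c_j)\le\Delta^2/49$. The state is matched and all components are alive.

If some $n_j\le2$, feed the cluster of the heaviest component for duration $t_\dagger$. By Lemma 2, this kills $j$.

Otherwise, feed each cluster in turn for duration 1. All counts remain $\Omega(1)$, so Lemma 4 applies. Each component receives at least half of the new count while its own cluster is fed, so all counts end at $\Omega(N)$.

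Next, avoid cluster 1 for duration $\log N$. All counts remain $\Omega(1)$, so Lemma 4 continues to apply. Component 1 is starved and ends with $n_1\le1+\xi\le2$. Feeding cluster 2 for duration $t_\dagger$ now kills it.

**Plan for (c):** Take $i$, $j$, $a$ and $\delta$ as in the plan for (a). If $n_j\le2$, feeding cluster $a$ for duration $t_\dagger$ kills $j$. So suppose that $n_j>2$. We will move a component to $c_1$ and starve it there.

Choose a constant $0<\zeta\le\sqrt\delta/4$ such that $10\zeta$ is less than each of the following positive numbers:

- the differences between two of the distances $\|c_b-c_1\|$, for $b=1,\dots,J$;
- the differences $\|c_b-c_1\|-\|c_b-c_{b'}\|$, for $b,b'\ne1$.

This is possible by A4. Choose a constant $t_1>0$ with $2BJe^{-t_1}\le\zeta/2$.

*Step 1.* Feed cluster $a$ for duration $t_1$. By Lemmas 1 and 2, $j$ stays sharp and its mean moves by $o(1)$. Initially $C_j(c_a)\ge\delta$, so now $\|m_j-c_a\|\ge\sqrt\delta-o(1)$. The heaviest component, which we call $l$, ends within $\zeta$ of $c_a$. Hence $\|m_l-m_j\|^2\ge\delta/2$.

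*Step 2.* By Lemma 3, $j$ beats $l$ by $\delta/4$ at some centre $c_b$. We have $b\ne a$, because $C_l(c_a)\le\delta/16+o(1)$. Feed cluster $b$ for duration $t_1$. Component $l$ is starved, so it stays within $2\zeta$ of $c_a$. The heaviest component ends within $\zeta$ of $c_b$. These two components both have count $\Omega(N)$.

*Step 3.* Of the centres $c_a$ and $c_b$, let $c_{a^*}$ be the one farther from $c_1$. Then $a^*\ne1$. Of the two components from Step 2, call the one near $c_{a^*}$ the *keeper*. By the choice of $\zeta$, the other one beats the keeper at $c_1$ by a constant margin.

Feed cluster 1 for duration $t_1$. The keeper is starved, so it stays within $3\zeta$ of $c_{a^*}$ and has count $\Omega(N)$. The heaviest component ends within $\zeta$ of $c_1$. Call it the *victim*. It is alive, and so it was alive when the plan began.

*Step 4.* Avoid cluster 1 for duration $\log N$. The keeper's count remains $\Omega(1)$, so it stays sharp. By (7), its mean stays within $4\zeta$ of $\operatorname{conv}(c_2,\dots,c_J)$, whatever the responsibilities are. For every $b\ne1$, its cost at $c_b$ is therefore at most
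$$\Big(\max_{b'\ne1}\|c_b-c_{b'}\|+4\zeta\Big)^2+o(1).$$
The victim starts with cost at least $(\|c_b-c_1\|-\zeta)^2$ at $c_b$. This exceeds the displayed bound by at least $25\zeta^2-o(1)$. Induction with Lemma 1(ii) shows that the keeper beats the victim by $\zeta^2$ throughout the block, at every centre and data point outside cluster 1. The victim is thus starved and ends with count at most $1+\xi\le2$.

*Step 5.* Feed cluster $a^*$ for duration $t_\dagger$. By Lemma 2, this kills the victim.

**Probability of a plan:** Let $H'=M\log(1/p)$ in part (a), and let $H'=H$ in parts (b) and (c). Each prescribed set of clusters depends only on the past. Given the past, a mini-batch lies in a prescribed single cluster with probability at least $(p-o(1))^M$. It avoids cluster 1 with probability $(1-p+o(1))^M$.

The plan for (a) has at most $(1+o(1))\log N/\gamma$ iterations. In (b) and (c), the block that avoids cluster 1 has at most that many iterations, and the feeding blocks have $o(\log N)/\gamma$ iterations in total. Each plan therefore takes at most $W=\lfloor2\log N/\gamma\rfloor$ iterations. The sampler follows it with probability at least
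$$\Pi=N^{-(1+\epsilon/2)H'/\gamma}.$$

**Counting:** Let $D_k$ be the number of dead components at iteration $k$. It is non-decreasing and less than $J$. Let $x=\eta_0$ in (b), and let $x=V-\eta$ in (a) and (c). The plans show that
$$\mathbb E(D_{k+W}-D_k)\ge\Pi\,\Pr(G(\lambda_k)\le x).$$
Each death is counted in at most $W$ of the differences $D_{k+W}-D_k$. Summing over $k$ gives $\mathbb EZ(x)\le JW/\Pi$.

Finally, $\log N/\gamma\ge\log N/\bar\gamma\to\infty$ and $H'\ge-\log(1-p)$. So $JW\le N^{\epsilon H'/(2\gamma)}$ for large $N$, uniformly in $M$ and $\gamma$. This proves all three parts. ∎

## D Proofs of the Corollaries and of Proposition 1

**Corollary 1:** Apply Theorem 2(a) with $\epsilon=\bar\gamma=1$ and $\gamma=\min(\gamma_0,1)$. Then $Z(V-\eta)$ has finite expectation, so it is finite almost surely. ∎

**Corollary 2:** Let $\gamma=-\log(1-\rho)$. If $\rho<\rho_*$, then $H/\gamma>1$. For small $\epsilon$, the bound (4) is $O(N^{1-(1-\epsilon)H/\gamma})=o(1)$.

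If $\rho>\rho_*$, then $H/\gamma<1$. We have $\Pr(G(\lambda_R)\le x)\le\mathbb EZ(x)/K$, which tends to zero by Theorem 2(b) or 2(c) with small $\epsilon$. ∎

**Corollary 3:** Here $\gamma_k=\nu H\log N/\log(N+k)\le\nu H$. If $\nu<1$, take $\Gamma_k=\gamma_k$ and $\epsilon<1-\nu$. The bound (4) becomes $J\sum_{k\ge0}(N+k)^{-(1-\epsilon)/\nu}$, which is $o(1)$.

If $\nu>1$, hold the step-size constant after iteration $K$. This does not change the first $K$ iterates. Apply Theorem 2(b) or 2(c) with $\gamma=\gamma_K$ and $\epsilon<\nu-1$. The expected fraction is at most $(N+K)^{(1+\epsilon)/\nu}/K$, which tends to zero uniformly over $K\ge N$. ∎

**Proposition 1:** Let $\beta=\rho\tau/N$ and $x_j=\frac\rho M\sum_{y\in\mathcal B_k}\varphi_j(y)\in[0,1]$. The optimality conditions for (5) are
$$(1+\beta/s^2)\,m_j^+=m_j+\frac\rho M\sum_{y\in\mathcal B_k}\varphi_j(y)(y-m_j),$$
$$(1+\beta/s^2)\,v_j^+=(1-x_j)\sigma_j\sigma_j^++\beta .$$
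They give $\|m_j^+\|\le B$ and $v_j^+\ge N^{-2}$. By AM–GM, they also give $v_j^+\le(1-x_j)v_j+2\beta$.

Label the components as in Appendix B, and define
$$z_j=\max(\|m_j-c_j\|-r_N,0)+v_j .$$
Initially $z_j=o(1)$. Let $x_j^\circ$ be the part of $x_j$ that comes from cluster $j$. In a matched state, (6) bounds the remaining part by $\xi/N$. Hence
$$z_j^+\le(1-x_j^\circ)z_j+O(\tau/N),$$
and $x_j^\circ\ge\rho/(2M)$ whenever the mini-batch meets cluster $j$.

Suppose that, up to time $K$, every cluster is sampled in every window of $N$ iterations. In each complete window, $z_j$ then contracts by at least a fixed factor and gains at most $O(\tau)$. By induction, all states are matched and $z_j$ never exceeds its initial value by more than $O(\tau)$. So $G=o(1)$ throughout, by the proof of (3).

The supposition fails with probability at most $JKe^{-(H-o(1))N}$. This tends to zero for $K\le e^{HN/2}$. ∎
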